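\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eop}{\hfill\rule{4pt}{8pt}\medskip}

\title{A Short Proof of Leader-Following with Distributed Observers\\
on Switching Undirected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the leader-following theorem of
Hong, Chen and Bushnell. The followers are double integrators that
know the leader's input but not its velocity, and their undirected
network switches among finitely many graphs, each connected to the
leader. In suitable coordinates, the derivative of the squared
Euclidean norm has no cross terms, so exponential tracking can be
read from one identity. All the gains of the original proof are
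covered, as are smaller damping gains. The same identity bounds the
tracking error under bounded disturbances, provided that the network
is connected for a large enough fraction of each time window. An
example compares the gain conditions.
\end{abstract}

\section{Introduction}

Following a leader by means of local information is a basic task in
multi-agent coordination. When the leader's velocity is not measured,
each follower has to reconstruct it from relative positions, and the
links that supply these positions may change with time. Stability of
each fixed topology is then not enough, and one usually looks for a
common Lyapunov function (CLF).

Hong, Hu and Gao (2006) solved this problem for first-order
followers. Hong, Chen and Bushnell (2008) solved it for second-order
followers with first-order observers; their corrected version (Hong
et al., 2018) is the one followed here. Their proof proposes a
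$3\times3$ block Lyapunov matrix, computes a full $3\times3$ block
matrix for its derivative, and verifies definiteness by two nested
Schur complements. Later work on related problems includes CLFs for
directed switching graphs (Gao, Zhang, \& Chen, 2012), reduced-order
observers for general linear agents (Zhang, Gao, \& Tong, 2013), and
jointly connected networks (Chen, Liu, \& Huang, 2026). We know of no
earlier simplification of the second-order proof.

The purpose of this note is to remove the matrix analysis from that
proof. The velocity of each follower is measured against \emph{its
own estimate} of the leader's velocity. This leads to coordinates in
which the squared Euclidean norm is a CLF, and the verification is
two uses of $(a+b)(a-b)=a^2-b^2$. No Schur complement or estimate of
a cross term is needed. Both theorems of Hong et al.\ (2018) follow,
for the same model and protocol and for a larger set of gains.

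The ingredients have precedents. Adding a multiple of a velocity
error to a position error is the sliding-variable device of Slotine
and Li (1987), and writing a product as a difference of squares is
familiar from wave variables (Niemeyer \& Slotine, 1991). Balancing
periods of decay against periods of growth is standard for switched
systems (Hong et al., 2006; Zhai, Xu, Lin, \& Michel, 2006). The
contribution here is the change of variables (\ref{coord}) and the
resulting identity (\ref{key}).

\section{Preliminaries}

There are $n$ followers and one leader, labelled $0$. The followers
form a simple undirected graph with positive edge weights
$a_{ij}=a_{ji}$, and a follower linked to the leader has a weight
$b_i>0$. Absent links have weight zero. The entire graph is called
\emph{connected} if every component of the follower graph contains an
agent linked to the leader. A piecewise constant signal
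$\sigma:[0,\infty)\to\{1,\dots,N\}$ selects the current graph from a
finite family, at least one member of which is connected. No dwell
time is assumed.

The leader and the followers obey
\begin{equation}\label{model}
\dot x_0=v_0,\quad \dot v_0=u_0,\qquad
\dot x_i=v_i+\delta_i^1,\quad \dot v_i=u_i+\delta_i^2,
\qquad i=1,\dots,n.
\end{equation}
Every follower knows the locally integrable input $u_0$, but none
measures $v_0$. The disturbances are measurable, with
$|\delta_i^j(t)|\le\Delta$. Differential equations and inequalities
hold almost everywhere. Since the spatial coordinates decouple, $x_i$
and $v_i$ are taken to be scalars. Write $x=(x_1,\dots,x_n)^T$, and
similarly for the other variables; $\one$ is the all-ones vector and
$|\cdot|$ is the Euclidean norm.

For each graph put $H=L+\mathrm{diag}(b_1,\dots,b_n)$, where $L$ is
the weighted Laplacian of the followers. The following standard fact
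(Hong et al., 2006, Lemma 3) is included with its proof.

\begin{lemma}\label{lem}
The symmetric matrix $H$ is positive semidefinite. It is positive
definite if the entire graph is connected.
\end{lemma}

\noindent Proof:\ One has
$w^THw=\sum_{i<j}a_{ij}(w_i-w_j)^2+\sum_i b_iw_i^2\ge0$. Equality
forces $w$ to be constant on each component, and zero on each
component linked to the leader. \eop

Let $\underline\lambda>0$ and $\bar\lambda$ be the smallest and
largest eigenvalues of the matrices $H$ of the connected graphs in
the family.

\section{Main Results}

Let $\hat v_i$ be the estimate of $v_0$ held by agent $i$, and set
$\xi=x-x_0\one$. Agent $i$ obtains from its current neighbors the
quantity
$$
(H_\sigma\xi)_i=\sum_j a_{ij}(x_i-x_j)+b_i(x_i-x_0).
$$
The controller and the observer of Hong et al.\ (2018) are
\begin{equation}\label{protocol}
u_i=u_0-k(v_i-\hat v_i)-l\,(H_\sigma\xi)_i,\qquad
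\dot{\hat v}_i=u_0-\frac{l}{k^2}\,(H_\sigma\xi)_i .
\end{equation}
Take any gains with
\begin{equation}\label{gains}
l\ge 2/\underline\lambda,\qquad
k\ge\max\Big\{2,\sqrt{l\bar\lambda}\Big\}.
\end{equation}
This includes their choice $l\ge2/\underline\lambda$,
$k\ge4+l\bar\lambda$. The main theorem concerns the case without
disturbances.

\begin{theorem}\label{thm1}
Let $\Delta=0$ and let the entire graph be connected at all times.
Then, for all gains satisfying (\ref{gains}) and all initial states,
the errors $x_i-x_0$, $v_i-v_0$ and $\hat v_i-v_0$ of system
(\ref{model})--(\ref{protocol}) tend to zero exponentially.
\end{theorem}

\noindent Proof:\ Put
\begin{equation}\label{const}
c=\frac{k}{k^2-1},\qquad \gamma=\frac{l}{ck^2},\qquad
G=\gamma H_\sigma .
\end{equation}
Since $k\gamma=l-l/k^2$ and $c\gamma=l/k^2$, protocol
(\ref{protocol}) gives
$$
\frac{d}{dt}(v-\hat v)=-k(v-\hat v)-kG\xi,\qquad
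\frac{d}{dt}(\hat v-v_0\one)=-cG\xi .
$$
Define $z=(p,q,r)\in\mathbb{R}^{3n}$ by
\begin{equation}\label{coord}
q=\frac{v-\hat v}{k},\qquad p=\xi+q,\qquad
r=p-\frac{\hat v-v_0\one}{c}.
\end{equation}
These coordinates do not depend on $\sigma$, and the errors are
\begin{equation}\label{inverse}
\xi=p-q,\qquad \hat v-v_0\one=c(p-r),\qquad v-v_0\one=kq+c(p-r).
\end{equation}
As $\dot\xi=v-v_0\one$, the closed loop becomes
\begin{equation}\label{loop}
\begin{cases}
\dot p=c(p-r)-G(p-q),\\
\dot q=-kq-G(p-q),\\
\dot r=c(p-r).
\end{cases}
\end{equation}
Because $G$ is symmetric,
\begin{align}
\frac12\frac{d}{dt}|z|^2
&=c\,(p+r)^T(p-r)-(p+q)^TG(p-q)-k|q|^2\nonumber\\
&=-\,p^T(G-cI)p-q^T(kI-G)q-c|r|^2 .\label{key}
\end{align}
For a connected graph, this is at most $-\beta|z|^2$, where
\begin{equation}\label{beta}
\beta=\min\{\gamma\underline\lambda-c,\;k-\gamma\bar\lambda,\;c\}.
\end{equation}
Now $k\ge2$ gives $1<ck\le4/3<\sqrt2$, so (\ref{gains}) yields
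$\gamma\underline\lambda\ge 2/(ck^2)>c$ and
$\gamma\bar\lambda\le1/c<k$. Thus $\beta>0$ and
$|z(t)|\le e^{-\beta t}|z(0)|$, and (\ref{inverse}) completes the
proof. \eop

Disturbances and losses of connectivity can be treated with the same
identity. Let $\Lambda$ be the largest eigenvalue of all the matrices
$H$ in the family, connected or not, and put
$\alpha=\max\{c,\gamma\Lambda-k\}$. Fix a window length $T>0$.

\begin{theorem}\label{thm2}
Let the gains satisfy (\ref{gains}). Suppose that in each window
$[jT,(j+1)T)$, $j=0,1,\dots$, the entire graph is disconnected for a
total time at most $t_d$, where $t_d<\beta T/(\alpha+\beta)$. Then
there is a constant $C$, independent of $\Delta$, $\sigma$ and the
initial state, such that system (\ref{model})--(\ref{protocol})
satisfies
$$
\limsup_{t\to\infty}|x_i(t)-x_0(t)|\le C\Delta,\qquad
\limsup_{t\to\infty}|v_i(t)-v_0(t)|\le C\Delta,\qquad i=1,\dots,n.
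$$
\end{theorem}

\noindent Proof:\ Identity (\ref{key}) holds for every graph, and its
right side is at most $\alpha|z|^2$ because
$0\le G\le\gamma\Lambda I$. An interval $[s,t]$ meets at most
$(t-s)/T+2$ windows, so the disconnected time $D$ in it is at most
$((t-s)/T+2)\,t_d$. Hence the transition matrix of (\ref{loop})
satisfies
$$
\|\Phi(t,s)\|\le e^{-\beta(t-s-D)+\alpha D}\le Me^{-\rho(t-s)},
$$
where $M=e^{2(\alpha+\beta)t_d}$ and
$\rho=\beta-(\alpha+\beta)t_d/T>0$. By (\ref{coord}), the
disturbances add to the right side of (\ref{loop}) the vector
$(\delta^1+\delta^2/k,\;\delta^2/k,\;\delta^1+\delta^2/k)$, whose
norm is at most $3\sqrt n\,\Delta$. Variation of constants gives
$$
|z(t)|\le Me^{-\rho t}|z(0)|+3\sqrt n\,M\Delta/\rho .
$$
By (\ref{inverse}), each error is at most $2k|z|$, so one may take
$C=6k\sqrt n\,M/\rho$. \eop

This is Theorem 2 of Hong et al.\ (2018), with an explicit bound on
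the disconnected time. Their limits are read as upper limits, since
the errors need not converge under a persistent disturbance.

\begin{remark}
Hong et al.\ (2018) suggest replacing the observer gain $l/k^2$ by a
free parameter $k_0$. For $k>0$ and $0<k_0<l$, put
$\gamma=(l-k_0)/k$ and $c=k_0/\gamma$ in (\ref{const}). Equations
(\ref{coord})--(\ref{beta}) are unchanged, so Theorem \ref{thm1}
holds for this observer with (\ref{gains}) replaced by $\beta>0$,
that is, by
$$
(l-k_0)\bar\lambda<k^2<(l-k_0)^2\underline\lambda/k_0 .
$$
In particular, the gain $k_0=l/k$, misprinted in the 2008 version,
also achieves tracking when $l=k^{3/2}$ and $k$ is large enough.
\end{remark}

\begin{remark}
The function $|z|^2$ is related to the original CLF, but is not a
rewriting of it. With $\eta=v-v_0\one$ and
$\zeta=k(\hat v-v_0\one)$, the original CLF equals
$$
\frac k2\Big|\xi+\frac\eta k\Big|^2
+\frac k2\Big|\xi+\frac\eta k-\zeta\Big|^2
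+\Big(1-\frac1k\Big)|\eta|^2 .
$$
Its first two squares are close in form to $|p|^2$ and $|r|^2$.
However, at $\zeta=0$ its derivative along the undisturbed system is
$-l\xi^TH_\sigma\xi-(2-1/k)\,l\xi^TH_\sigma\eta-2(k-1)|\eta|^2$.
This is negative definite for all the connected graphs only if
$l\bar\lambda<2k$, whereas (\ref{gains}) allows $l\bar\lambda=k^2$.
\end{remark}

For an illustration, take the four-follower example of Hong et al.\
(2018). Its two graphs have unit weights and the links
$\{01,12,13,24\}$ and $\{01,12,03,34\}$, so that
$$
H_1=\begin{pmatrix}3&-1&-1&0\\-1&2&0&-1\\-1&0&1&0\\0&-1&0&1
\end{pmatrix},\qquad
H_2=\begin{pmatrix}2&-1&0&0\\-1&1&0&0\\0&0&2&-1\\0&0&-1&1
\end{pmatrix}.
$$
The diagonal entries and absolute row sums give
$3\le\bar\lambda\le5$. The inverses have traces $8$ and $6$, so
$\underline\lambda\ge1/8$. With $l=40$, the original gain condition
forces $k\ge124$, and $k=200$ is used there; for that value,
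(\ref{beta}) gives the rate $\beta=c\approx0.005$. Condition
(\ref{gains}) already admits $k=15$, with
$\beta=c=15/224\approx0.067$.

\section{Conclusions}

The leader-following theorem of Hong, Chen and Bushnell for
connected, switching, undirected networks was derived from one change
of variables and one difference-of-squares identity. The identity
also enlarges the set of admissible gains, and it gives their error
bound for bounded disturbances when the disconnected fraction of each
time window is small enough. The gain conditions obtained are
sufficient and are not claimed to be necessary.

\section*{References}
\begin{description}
\item Chen, Y., Liu, T., \& Huang, J. (2026). Leader-following
consensus over jointly connected switching networks is achievable for
exponentially unstable linear systems, arXiv:2602.07975.

\item Gao, L., Zhang, J., \& Chen, W. (2012). Second-order consensus
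for multiagent systems under directed and switching topologies,
{\it Mathematical Problems in Engineering}, 2012, Article 273140.

\item Hong, Y., Chen, G., \& Bushnell, L. (2008). Distributed
observers design for leader-following control of multi-agent
networks, {\it Automatica}, 44(3), 846--850.

\item Hong, Y., Chen, G., \& Bushnell, L. (2018). Distributed
observers design for leader-following control of multi-agent networks
(extended version), arXiv:1801.00258.

\item Hong, Y., Hu, J., \& Gao, L. (2006). Tracking control for
multi-agent consensus with an active leader and variable topology,
{\it Automatica}, 42(7), 1177--1182.

\item Niemeyer, G., \& Slotine, J.-J. E. (1991). Stable adaptive
teleoperation, {\it IEEE Journal of Oceanic Engineering}, 16(1),
152--162.

\item Slotine, J.-J. E., \& Li, W. (1987). On the adaptive control of
robot manipulators, {\it International Journal of Robotics Research},
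6(3), 49--59.

\item Zhai, G., Xu, X., Lin, H., \& Michel, A. N. (2006). Analysis
and design of switched normal systems, {\it Nonlinear Analysis}, 65,
2248--2259.

\item Zhang, Y., Gao, L., \& Tong, C. (2013). On distributed
reduced-order observer-based protocol for linear multiagent consensus
under switching topology, {\it Abstract and Applied Analysis}, 2013,
Article 793276.
\end{description}
\end{document}
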